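# The Quadratic Price of a Frozen Baseline in Optimal Advantage Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

$A^\star$-PO (Brantley et al., 2025) trains with one generation per prompt by computing a table of values offline and then freezing it. We show that this can square the number of rollouts, whichever optimizer is used. We work with binary rewards, realizable log-linear policies with bounded parameters, and one gradient per fresh on-policy batch. For small $v$ and KL coefficient $\beta\le\sqrt v/\ln^3(1/v)$, we construct high-dimensional two-prompt problems that two SGD steps solve with $\widetilde O(1/v)$ rollouts, if each response is compared with a second response to the same prompt. With any frozen table of values in $[0,1]$ computed from reference rewards, every optimizer that works from gradients of batches of size at least $1/v$ needs $\Omega(1/v^2)$ rollouts. For one prompt with base pass rate $v$, frozen value $b$ and condition number $\Gamma$, we prove a lower bound of $\Omega(\Gamma(v+b^2)/v^2)$ for batch sizes at least $\max\{2,(1-b)^2/v\}$. SGD attains this bound up to logarithms when $\beta$ is polynomially small and the batch is not too large. In this regime the exact optimal value is, up to logarithms, the most expensive baseline in $[0,1]$.

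## 1 Introduction

Reinforcement learning for language models usually measures a reward against the value of the current policy. PPO learns that value with a critic, and GRPO and RLOO estimate it from several responses to one prompt. Brantley et al. (2025) avoid both costs. Their algorithm, $A^\star$-PO, estimates the *optimal* KL-regularized value $V^\star$ from reference rollouts, freezes the estimate, and runs SGD on a squared loss with one generation per prompt.

Their theory does not measure what freezing costs. The expected gradient does not depend on the value table, and neither does their bound for gradient descent. A poor baseline adds variance, but this alone is no lower bound, since momentum, preconditioning or a better schedule might remove the noise. We therefore ask: ***can a better offline stage or a better optimizer make a frozen baseline as efficient as one that follows the policy?***

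For optimizers that work from sufficiently large on-policy batch gradients, the answer is no. We give realizable log-linear problems with two prompts and weak KL regularization on which **two SGD steps with a paired baseline use $\widetilde O(1/v)$ rollouts, while every frozen baseline with every optimizer needs $\Omega(1/v^2)$** at the same batch size. The first prompt must be solved before the second becomes learnable. A high frozen value buries the first prompt's signal in noise. A low frozen value turns that prompt, once solved, into noise that buries the second.

We then bound the cost of each frozen value on a single prompt from below and, for polynomially small $\beta$, from above. **With the exact $V^\star$ and any batch size of at least two, the cost is quadratic in the inverse pass rate.** With a paired baseline it is linear. These bounds give a reason for a choice that Brantley et al. made empirically, which was to estimate the value at a much higher temperature than their theory prescribes.

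## 2 Preliminary

Prompts $x$ are uniform on a finite set, responses $y$ lie in a finite set, and $r(x,y)\in\{0,1\}$. The objective is $\mathbb E\,r-\beta\,\mathsf{KL}(\pi\,\|\,\pi_{\rm ref})$. Its maximizer and optimal value are
$$\pi^\star\propto\pi_{\rm ref}\,e^{r/\beta},\qquad V^\star(x)=\beta\ln\mathbb E_{y\sim\pi_{\rm ref}(\cdot|x)}e^{r(x,y)/\beta}.$$
We use log-linear policies
$$\pi_\theta(y|x)\propto\pi_{\rm ref}(y|x)\,e^{\langle\theta,\phi(x,y)\rangle},\qquad\|\phi\|\le1,\qquad\theta\in\Theta,$$
where $\Theta$ is a Euclidean ball centered at $0$. When $\pi_{\rm ref}$ is rational, repeating responses removes the factor $\pi_{\rm ref}$ and gives the form used by Brantley et al.

An instance is *realizable* if $r=\langle w,\phi\rangle$ up to a function of $x$, with $w/\beta\in\Theta$. Then $\pi^\star=\pi_{w/\beta}$. The *pass rate* $p_\theta(x)$ is the probability of reward $1$ under $\pi_\theta(\cdot|x)$. Realizable instances with positive base pass rates satisfy Assumptions 1–3 of Brantley et al.

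Throughout, $v>0$ is below a small absolute constant and $L=\ln(1/v)$. The constants $c$ and $C$, and those hidden by $\lesssim$, are absolute.

## 3 Algorithm

Stage 1 of $A^\star$-PO produces a value $b(x)\in[0,1]$ for each prompt. We call any such table a **frozen baseline**. It may be random and may depend arbitrarily on $r$ and $\pi_{\rm ref}$, but not on the features. This includes the exact $V^\star$ and the estimator of Brantley et al. at every temperature and sample size. We do not charge for Stage 1.

At parameter $\theta$, Stage 2 draws $m$ independent rollouts $(x_i,y_i)$ with $y_i\sim\pi_\theta(\cdot|x_i)$. Let $r_i$ be their rewards and $\ell_i=\ln\frac{\pi_\theta(y_i|x_i)}{\pi_{\rm ref}(y_i|x_i)}$. The loss $\sum_i(\beta\ell_i-r_i+b(x_i))^2$ has gradient $-2\beta G$, where
$$G=\sum_{i=1}^m a_i\nabla_\theta\ln\pi_\theta(y_i|x_i),\qquad a_i=r_i-b(x_i)-\beta\ell_i. \tag{1}$$

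The **paired baseline** instead draws $m/2$ prompts with two responses each. In (1), it replaces $b(x_i)$ by the reward of the other response in the pair. This is the two-sample leave-one-out baseline of Kool et al. (2019).

An **optimizer** is any randomized rule that chooses $\theta_1,\theta_2,\ldots\in\Theta$. After choosing $\theta_j$, it receives the vector $G_j$ of a fresh batch at $\theta_j$, together with that batch's prompts, responses, rewards and log-ratios. It has no other access to the features. Its computation and memory are unlimited. SGD with any schedule, momentum, AdamW, Shampoo and Muon are all examples. By *SGD* we mean $\theta_1=0$ and $\theta_{j+1}=\theta_j+\eta G_j$ with constant $\eta$.

Some condition on $m$ is needed for the baseline to matter at this generality. When $m=1$, an optimizer can divide out $a_1$ and substitute any baseline it likes.

## 4 Theory

The results of this section have one message:

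> **With batch gradients and weak KL regularization, freezing the baseline can square the number of rollouts, regardless of the table and the optimizer.**

**Theorem 1 (every frozen baseline).** *Let $0<\beta\le\sqrt v/L^3$. There is a family of realizable two-prompt instances of dimension $\mathrm{poly}(1/v,1/\beta)$, differing only by a rotation of the features. Their base pass rates are at least $v^3/2$, and $\pi^\star$ has expected reward at least $1-v$. Moreover:*

1. *On every member, two SGD steps with the paired baseline and batch size $2\lceil L^3/v\rceil$ reach expected reward at least $1-v$, with probability at least $0.9$.*
2. *Fix any frozen baseline, any batch size $m\ge1/v$ and any optimizer. On some member, with probability at least $0.9$, every iterate computed from at most $c/v^2$ rollouts has expected reward at most $1/2+v$.*

We note two consequences.

- **Improving Stage 1 does not close the gap.** The table may be computed with full knowledge of $r$ and $\pi_{\rm ref}$.
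- **The gap also appears in the number of steps.** At the batch size of part 1, the comparison is two steps against $\Omega(1/(vL^3))$.

We next find how the cost depends on the frozen value when there is one prompt. The following assumption defines the relevant condition number.

**Assumption 1.** *There is one prompt, and its base pass rate is at least $v$. Up to a constant, $r=\langle w,\phi\rangle$ with $\|w\|\le1/\gamma$. For all $\theta$, the covariance of $\phi$ under $\pi_\theta$, conditioned on either value of the reward, is at most $\Lambda I$, where $\gamma^4\le\Lambda\le1$. We write $\Gamma=\Lambda/\gamma^4$.*

The choice $\Lambda=1$ is always valid. Unlike the gradient analysis of Brantley et al., this assumption puts no lower bound on the Fisher information.

**Theorem 2 (one prompt, lower bound).** *Let $\Gamma\ge1$ and $0<\beta\le\sqrt v/L^3$. There is a family of realizable instances of dimension $\mathrm{poly}(\Gamma,1/v,1/\beta)$ that satisfy Assumption 1 with base pass rate $v$, on which $\pi^\star$ has pass rate at least $1-v$. Fix any $b\in[0,1]$, any $m\ge\max\{2,(1-b)^2/v\}$ and any optimizer. On some member, with probability at least $0.9$, every iterate computed from at most*
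$$c\,\Gamma\,\frac{v+b^2}{v^2}$$
*rollouts has pass rate at most $4v$.*

Here $1-\beta L\le V^\star\le1$. So for $b=V^\star$, the theorem gives $\Omega(\Gamma/v^2)$ at every batch size $m\ge2$.

**Theorem 3 (one prompt, upper bound).** *Suppose Assumption 1 holds. Let $b\in[0,1]$ and*
$$T=C\,\Gamma L^2\,\frac{v+b^2}{v^2}.$$
*Suppose that $m\le\min\{T,\gamma^{-2}\}$, that $\beta\le c\sqrt\Lambda/T^3$, and that $\Theta$ has radius at least $8T/\sqrt\Lambda$. With probability at least $0.9$, SGD with frozen baseline $b$ and $\eta=400L/(\gamma^2vT)$ produces an iterate with pass rate at least $0.9$ within $2T$ rollouts. The same holds for the paired baseline, with $b=0$ in the formula for $T$.*

When $\beta\le(v/\Gamma)^C$, the instances of Theorem 2 can be chosen to meet the hypotheses of Theorem 3 for all $m\le T$ (Appendix A). Hence neither bound can be improved by more than a factor $O(L^2)$.

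**Case study: the two temperatures.** Brantley et al. train with $\beta=10^{-3}$ but run Stage 1 at $\beta_1=1/2$. With unlimited reference rollouts, Stage 1 returns $b=\beta_1\ln(1-v+ve^{1/\beta_1})$. Put $\beta_1=1/(\alpha L)$ for a fixed $\alpha>0$. Where Theorems 2 and 3 both apply, the cost is
$$\widetilde\Theta\big(\Gamma\,v^{-\min\{2,\,\max\{1,\,2\alpha\}\}}\big).$$
It is linear in $1/v$ for $\beta_1\ge2/L$ and quadratic for $\beta_1\le1/L$. The analyzed choice $\beta_1=\beta$ is in the quadratic range. The implemented choice gives $b\le4v$ and is in the linear range. By Theorem 1, no temperature avoids the quadratic gap on all two-prompt problems.

Appendices A–C prove Theorems 1 and 2. Appendix D proves Theorem 3.

## 5 Related Work

**Baselines in policy gradient.** Greensmith et al. (2004) study how a baseline changes the variance of a gradient estimate. Chung et al. (2021) and Mei et al. (2022) show that baselines also change the convergence of particular updates, chiefly natural policy gradient. Our lower bounds hold for all optimizers at once. For small $\beta$, the baseline $V^\star$ is close to the negative-only training of Zhu et al. (2025). Xu and Ding (2025) propose tracking values online in single-generation training, and Theorem 1 supports such tracking. Xu et al. (2026) and Sakhi et al. (2026) analyze how an inexact normalizer moves the minimizer of the regression. Our bounds hold even when the normalizer is exact.

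**Lower bounds for post-training.** Mousavi-Hosseini and Erdogdu (2026) show that variants of policy gradient with no baseline are minimax optimal under a margin condition, with rates governed by the base model's likelihood. Theorem 1 is consistent with this, since its separation occurs below the inverse base pass rate of its harder prompt. Song et al. (2026) use a signal-to-noise argument to obtain a cost linear in the inverse pass rate. Huang et al. (2026) prove that REINFORCE can take exponential time even with exact gradients, so their obstruction does not depend on the baseline. Paczolay et al. (2026) prove oracle lower bounds for finding stationary policies. We know of no earlier separation between frozen and on-policy baselines that holds for every optimizer.

**Techniques.** Reducing arbitrary algorithms to span methods by a random rotation is standard in oracle complexity (Woodworth and Srebro, 2016; Carmon et al., 2020; Arjevani et al., 2023). Conditioning a Haar matrix on adaptive products is also standard (for example, Rangan et al., 2019). The instances and the analysis of their gradients are new to our knowledge.

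## 6 Conclusion

Freezing the baseline saves a critic or a second generation, but it can cost a quadratic number of rollouts, and on a single hard prompt the optimal value is as costly as any table. Our lower bounds use high-dimensional features, a fixed prompt distribution and one batch gradient per rollout. They do not cover replay, per-rollout gradients, adaptive prompt selection or refreshing the table. Our general upper bound is for one prompt and polynomially small $\beta$.

## A The Hard Instances

Take $\Gamma=1$ for Theorem 1. Choose an integer $k$ with
$$k\ge(C\Gamma/v^2)^{32},\qquad k^{5/8}\ge2\Gamma/(v\beta), \tag{2}$$
and set $\gamma=(\Gamma k)^{-1/4}$. The ball $\Theta$ has radius $k^{7/8}$.

A response consists of a *type* $\tau$ and a string of $k$ filler tokens $z\in\{\pm k^{-1/2}\}^k$. Under $\pi_{\rm ref}$, the type is drawn in proportion to its weight, and $z$ is uniform and independent. The features are
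$$\phi=(\gamma f_\tau,\ R_\tau z)\in\mathbb R^3\times\mathbb R^k.$$

| Prompt | Type | Weight | Reward | $f_\tau$ | $R_\tau$ |
|---|---|---|---|---|---|
| A | A0 | $1-v$ | 0 | $0$ | $1/2$ |
| A | A1 | $v$ | 1 | $e_1$ | $1/4$ |
| B | B0 | $1$ | 0 | $0$ | $1/2$ |
| B | B1 | $v^2$ | 0 | $e_1-ve_3$ | $1/4$ |
| B | B2 | $v^3$ | 1 | $e_1+e_2-ve_3$ | $1/8$ |

Theorem 1 uses both prompts, and Theorem 2 uses A alone. Each family consists of the instances with features $O\phi$, for all orthogonal matrices $O$.

We have $\|\phi\|\le1$ and $r=\langle w,\phi\rangle$ for $w=\gamma^{-1}(1,1,1/v,0,\dots,0)$. By (2), $w/\beta\in\Theta$. Under $\pi^\star$, the odds of a correct response on either prompt are at least $v^3e^{1/\beta}/2\ge1/v$.

Write $\theta=(h/\gamma,u)$ with $h\in\mathbb R^3$ and $u\in\mathbb R^k$, and put $\lambda=\|u\|/\sqrt k$. Let $\pi(\tau)$ be the probability of type $\tau$ under $\pi_\theta$, given its prompt.

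**Lemma 1.** *Let $\theta\in\Theta$.*

*(a) Given the type, $\mathrm{Cov}(z)\preceq I/k$ and $\|\mathbb Ez\|\le R_\tau\|u\|/k\le k^{-1/8}/2$. Hence $\mathbb Ezz^\top\preceq k^{-1/4}I$.*

*(b) There are $\kappa_1,\kappa_2\in[e^{-\lambda^2/8},\,2e^{-\lambda/8}]$ such that, with $\sigma=ve^{h_1}\kappa_1$,*
$$\frac{\pi(\mathrm{A1})}{\pi(\mathrm{A0})}=\frac{\sigma}{1-v},\qquad\frac{\pi(\mathrm{B1})}{\pi(\mathrm{B0})}=v\sigma e^{-vh_3},\qquad\frac{\pi(\mathrm{B2})}{\pi(\mathrm{B1})}=ve^{h_2}\kappa_2.$$

*(c) If $\lambda\lesssim L$, then $\mathbb E[\ell^2\mid\tau]\lesssim L^4+\ln^2\pi(\tau)$ and $\mathbb E[\ell^2\mid x]\lesssim L^4$.*

*(d) For $s>0$, $\Pr(\ell\le-s\mid x)\le e^{-s}$.*

*Proof.* (a) Given $\tau$, the coordinates of $z$ are independent with means $k^{-1/2}\tanh(R_\tau u_i/\sqrt k)$.

(b) Let $M(u)=\mathbb E\cosh\langle u,z\rangle=\prod_i\cosh(u_i/\sqrt k)$ for uniform $z$. The parameter $\theta$ multiplies the weight of $\tau$ by $e^{\langle h,f_\tau\rangle}M(R_\tau u)$. The identities therefore hold with
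$$\kappa_1=\frac{M(u/4)}{M(u/2)},\qquad\kappa_2=\frac{M(u/8)}{M(u/4)}.$$
Jensen's inequality gives $M(2u)\ge M(u)^2$. It also gives $M(u)\ge\cosh\lambda$, because $t\mapsto\cosh\sqrt t$ is convex. These imply the upper bounds. The lower bounds follow from $1\le M(u)\le e^{\lambda^2/2}$.

(c) Write $\ell=\ln\frac{\pi(\tau)}{\pi_{\rm ref}(\tau)}+\ell'$, where $\ell'=R_\tau\langle u,z\rangle-\ln M(R_\tau u)$. Given $\tau$, the mean of $\ell'$ is a KL divergence, so it is nonnegative. By (a), its mean and variance are at most $\lambda^2$. Since $\pi_{\rm ref}(\tau)\ge v^4$, the first bound follows. The second follows because $t\ln^2t$ is bounded on $(0,1]$.

(d) Apply Markov's inequality to $e^{-\ell}$, which has mean $1$. ∎

By (a), the one-prompt instance satisfies Assumption 1 with $w=e_1/\gamma$ and $\Lambda=1/k$. If $\beta\le(v/\Gamma)^C$, then $k=\lceil\beta^{-5/3}\rceil$ satisfies (2). For the $T$ of Theorem 3, it also satisfies $\beta\le ck^{-1/2}/T^3$, $T\le\gamma^{-2}$ and $8T\sqrt k\le k^{7/8}$. This is the compatibility claimed after Theorem 3.

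## B From Batch Gradients to Arbitrary Optimizers

We draw $O$ from Haar measure. A bound that holds with probability $0.9$ over $O$ and the run also holds for some fixed $O$. The baseline is independent of $O$, so we condition on it. We write $\theta_j$ and $G_j$ in unrotated coordinates, so the optimizer chooses $O\theta_j$ and receives $OG_j$.

**Lemma 2.** *As long as $2j<k$, there are random vectors $g_1,g_2,\ldots$ such that*
$$\theta_j\in\mathrm{span}(g_1,G_1,\dots,g_{j-1},G_{j-1},g_j).$$
*Each $g_j$ is standard Gaussian given the preceding vectors in this list. Given the list and $\theta_j$, batch $j$ is a fresh batch from $\pi_{\theta_j}$.*

*Proof.* Let the history contain the optimizer's random bits, the past batches, the past $g_i$, and both the rotated and unrotated copies of past iterates and gradients. Let $U=\mathrm{span}(\theta_1,G_1,\dots,\theta_{j-1},G_{j-1})$.

Given the history, $O$ is uniform among the orthogonal matrices that have the recorded restriction to $U$. This follows by induction. Each new item is either generated from the history with fresh randomness, or is the product of $O$ or $O^\top$ with a vector that the history determines. The first kind leaves the conditional law of $O$ unchanged. The second fixes the action of $O$ on one more vector and leaves it uniform on the complement.

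The history determines $O\theta_j$. So the component of $\theta_j$ in $U^\perp$ has a uniformly random direction $\omega$. If that component is zero, draw $\omega$ afresh. Let $g_j$ be $\omega$ times an independent chi variable with $\dim U^\perp$ degrees of freedom, plus an independent standard Gaussian vector in $U$. Then $g_j$ is standard Gaussian given the history, and $\theta_j\in U+\mathrm{span}(g_j)$. Induction gives the span claim. ∎

For $H\subseteq\{1,2,3\}$, a subscript $H$ selects those coordinates. Define
$$\mathcal C_H=\{\theta\in\Theta:\ \|h_H\|\le\lambda/32\}.$$
In this cone, the factors $\kappa_1,\kappa_2$ outweigh any gain from $h_H$. Let $a=(a_1,\dots,a_m)$, and read $0/0$ as $0$.

**Lemma 3.** *Suppose that for every $\theta\in\mathcal C_H$, a batch at $\theta$ satisfies*
$$\mathbb E\,\frac{\|G_H\|^2}{\gamma^2\|a\|^2}\le m\iota. \tag{3}$$
*Let $1\le T\le c\Gamma/\iota$ and $k\ge(CT)^{32}$. With probability at least $0.9$, every iterate computed from at most $T$ rollouts lies in $\mathcal C_H$.*

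*Proof.* Let $J=\lfloor T/m\rfloor$. We add the vectors $g_1,G_1,\dots,G_J,g_{J+1}$ to a span one at a time. There are at most $3T$ of them. We call the last $k$ coordinates of a vector its filler part.

**Step 1: a potential.** Let $W$ be the span of the filler parts added so far. We maintain a linear map $\Psi:\mathbb R^k\to\mathbb R^H$ that vanishes on $W^\perp$ and sends the filler part of each vector in the span to its $H$-part. Initially $\Psi=0$.

Suppose the next vector has $H$-part $s$ and filler part $n$, and that $n_\perp=n-P_Wn\ne0$. Set $\Psi'=\Psi+(s-\Psi n)n_\perp^\top/\|n_\perp\|^2$. Since $\Psi n_\perp=0$,
$$\|\Psi'\|_F^2=\|\Psi\|_F^2+\frac{\|s-\Psi n\|^2}{\|n_\perp\|^2}\le\Big(1+\frac{2\|P_Wn\|^2}{\|n_\perp\|^2}\Big)\|\Psi\|_F^2+\frac{2\|s\|^2}{\|n_\perp\|^2}. \tag{4}$$

**Step 2: Gaussian vectors.** Here $\mathbb E(\|s\|^2+\|P_Wn\|^2)\le3+3T$, and $\|n_\perp\|^2$ is chi-squared with at least $k-3T$ degrees of freedom. Outside an event of probability $O(T^2k^{-1/4})$, all the $g_j$ satisfy
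$$\|s\|^2+\|P_Wn\|^2\le k^{1/4},\qquad\|n_\perp\|^2\ge k/2.$$
The factor in (4) is then at most $1+1/(3T)$, and the additive term is at most $4k^{-3/4}$.

**Step 3: gradients.** Here $n=\sum_ia_i(R_iz_i-\bar n_i)$, where $R_i=R_{\tau_i}$ and $\bar n_i=\mathbb E[R_\tau z\mid x_i]$ has norm at most $k^{-1/8}$. Lemma 1(a) gives
$$\mathbb E\|P_Wz_i\|^2\le3Tk^{-1/4},\qquad\mathbb E\langle z_i,z_{i'}\rangle^2\le k^{-1/4}\quad(i\ne i').$$
Outside an event of probability $4T^2k^{-1/8}$, all the quantities $\|P_Wz_i\|$ and $|\langle z_i,z_{i'}\rangle|$ in all batches are at most $k^{-1/16}$. Then, simultaneously for every $a\in\mathbb R^m$,
$$\Big\|\sum_ia_iR_iz_i\Big\|^2\ge\Big(\frac1{64}-mk^{-1/16}\Big)\|a\|^2,\qquad\Big\|\sum_ia_i\bar n_i\Big\|\le\sqrt m\,k^{-1/8}\|a\|,$$
and $\|P_Wn\|\le2\sqrt m\,k^{-1/16}\|a\|$. It follows that $\|n_\perp\|\ge\|a\|/10$. The factor in (4) is again at most $1+1/(3T)$, and the additive term is at most $200\|G_H\|^2/\|a\|^2$. If $a=0$, then $G=0$ and we skip it.

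**Step 4: induction.** Let $X$ be the sum of $\|G_H\|^2/\|a\|^2$ over the batches $j\le J$ with $\theta_j\in\mathcal C_H$. By (3), $X\le20\gamma^2\iota T$ with probability at least $0.95$. This event and those of Steps 2 and 3 hold together with probability at least $0.9$.

Put $\delta=1/(32\gamma\sqrt k)$, so that $\delta^2=\Gamma\gamma^2/1024\ge k^{-1/2}/1024$. Suppose $\theta_1,\dots,\theta_{j-1}\in\mathcal C_H$. After $g_j$ is added, (4) gives
$$\|\Psi\|_F^2\le e\,(8Tk^{-3/4}+200X)\le\delta^2.$$
By Lemma 2, $\theta_j$ lies in the current span. Thus $\|h_H\|=\gamma\|\Psi u\|\le\gamma\delta\|u\|=\lambda/32$, and $\theta_j\in\mathcal C_H$. ∎

To verify (3), fix a prompt $x$ with pass rate $p=p_\theta(x)$ and define
$$Y_x=\frac{\big(\sum_{i:x_i=x}a_i(r_i-p)\big)^2}{\|a\|^2}.$$
The next lemma shows that frequent large residuals, on either prompt, drown out rare successes on $x$.

**Lemma 4.** *(a) $\mathbb EY_x\le mp$.*

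*(b) Suppose that $m\ge2$ and $p\le4ve^{-\lambda/16}$. Suppose also that $\Pr(|a_i|\ge t)\ge q\ge1/8$ for some $t>0$. Then*
$$\mathbb EY_x\lesssim mv^2+\frac{v\,\big((1-b(x))^2+v\big)(1+mv)}{t^2}+mv(1-q)^{m-1}.$$

*Proof.* Part (a) is Cauchy–Schwarz, and it implies (b) when $p\le v^2$. So assume $p>v^2$, which forces $\lambda\lesssim L$.

Let $\rho_i=\mathbf 1\{x_i=x,\ r_i=1\}$, so $\mathbb E\rho_i\le4v$. By Lemma 1(c) and $\beta^2L^4\le v$,
$$\mu:=\mathbb E[\rho_ia_i^2]\lesssim v\big((1-b(x))^2+v\big).$$
Cauchy–Schwarz gives
$$Y_x\le2mp^2+\frac{2(\sum_i\rho_ia_i)^2}{\|a\|^2}\le2mp^2+2\sum_i\frac{\rho_ia_i^2}{\|a\|^2}+2\sum_{i\ne i'}\frac{\rho_i\rho_{i'}a_i^2}{\|a\|^2}.$$

For a term in either sum, let $Z$ count the rollouts not named in that term whose residuals have magnitude at least $t$. Then $Z$ is independent of the named rollouts, and
$$\frac{a_i^2}{\|a\|^2}\le\frac{2a_i^2}{t^2(Z+1)}+\mathbf 1\{Z=0\}.$$
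A binomial variable with $m'$ trials and success probability at least $q$ satisfies $\mathbb E\frac1{Z+1}\le\frac1{(m'+1)q}$. We apply this with $m'=m-1$ and $m'=m-2$. The two sums have expectations at most
$$\frac{2\mu}{qt^2}+4mv(1-q)^{m-1}\qquad\text{and}\qquad\frac{8mv\mu}{qt^2}+16m(m-1)v^2(1-q)^{m-2}.$$
Finally, $(m-1)(1-q)^{m-2}\le1/q\le8$. ∎

## C Proofs of Theorems 1 and 2

### C.1 Proof of Theorem 2

Take $H=\{1\}$. In $\mathcal C_H$, Lemma 1(b) gives $p\le2\sigma\le4ve^{-\lambda/16}$. The left side of (3) equals $\mathbb EY_{\rm A}$. By Lemma 3, it suffices to prove (3) with $\iota\lesssim v^2/(v+b^2)$.

If $b\le\sqrt v$, this follows from Lemma 4(a).

Suppose $b>\sqrt v$. A wrong response has $|a_i|\ge b/2$ unless $\ell_i\le-b/(2\beta)$. By Lemma 1(d), that exception has probability at most $e^{-L^3/2}\le v$. So Lemma 4(b) applies with $t=b/2$ and $q=1-5v$. The condition on $m$ gives
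$$\big((1-b)^2+v\big)(1+mv)\le4mv,\qquad(1-q)^{m-1}\le5v.$$
Hence $\mathbb EY_{\rm A}\lesssim mv^2/b^2$. ∎

### C.2 Proof of Theorem 1, part 2

Write $p_{\rm A}$ and $p_{\rm B}$ for the two pass rates. In both cases below $H\supseteq\{2,3\}$. Lemma 1(b) then gives, throughout $\mathcal C_H$,
$$p_{\rm B}\le\frac{\pi(\mathrm{B2})}{\pi(\mathrm{B1})}\le2ve^{-\lambda/16},\qquad p_{\rm B}\le\frac{\pi(\mathrm{B2})}{\pi(\mathrm{B0})}\le2v^2\sigma. \tag{5}$$
So every policy in the cone has expected reward at most $1/2+v$. By Lemma 3, it suffices to prove (3) with $\iota\lesssim v^2$.

Since $m\ge1/v$, we have $(7/8)^{m-1}\le8/m\le8v$. Thus Lemma 4(b) with $t=1/4$ and $q=1/8$ gives $\mathbb EY_x\lesssim mv^2$ whenever it applies.

**Case 1: $b(\mathrm A)\ge1/2$.** Take $H=\{1,2,3\}$. In the cone, $\sigma\le2ve^{-3\lambda/32}$. Hence
$$p_{\rm A}\le4ve^{-\lambda/16},\qquad\pi(\mathrm{B1})+\pi(\mathrm{B2})\lesssim v^2.$$
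Let $\bar f_i=\mathbb E[f_\tau\mid x_i]$. By Cauchy–Schwarz,
$$\frac{\|G_H\|^2}{\gamma^2\|a\|^2}\le2Y_{\rm A}+2\sum_{i:x_i=\mathrm B}\|f_{\tau_i}-\bar f_i\|^2.$$
The last sum has expectation $O(mv^2)$. By Lemma 1(d), a rollout has type A0 and $|a_i|\ge1/4$ with probability at least $(1-5v)/2$. So Lemma 4(b) applies to $Y_{\rm A}$.

**Case 2: $b(\mathrm A)<1/2$.** Take $H=\{2,3\}$. The second coordinate of $f_\tau$ indicates type B2, and the third lies in $[-v,0]$. Therefore
$$\frac{\|G_H\|^2}{\gamma^2\|a\|^2}\le Y_{\rm B}+mv^2.$$
If $p_{\rm B}\le2v^2$, Lemma 4(a) finishes the proof.

Otherwise (5) gives $\lambda\le16L$ and $\sigma>1$, so $p_{\rm A}\ge1/2$. By Lemma 1(c), a response of type A1 has $\beta|\ell_i|\le1/4$ with conditional probability at least $1/2$, and then $a_i\ge1/4$. So $\Pr(|a_i|\ge1/4)\ge1/8$, and Lemma 4(b) applies to $Y_{\rm B}$. ∎

### C.3 Proof of Theorem 1, part 1

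SGD commutes with rotations, so take $O=I$. Let $m=2\lceil L^3/v\rceil$, $\zeta=L^{-7/4}$ and $\eta=\zeta/\gamma^2$. Since $\gamma^2\sqrt k=1$, one step changes
$$h\ \text{ by }\ \zeta\sum_ia_i(f_{\tau_i}-\bar f_i),\qquad u/\sqrt k\ \text{ by }\ \zeta\sum_ia_i(R_iz_i-\bar n_i).$$
All asymptotics below are as $v\to0$, uniformly in the admissible $\beta$ and $k$.

Split each $a_i$ into its reward part and $-\beta\ell_i$. The reward part vanishes except on *mixed* pairs, which contain one correct and one wrong response. Each mixed pair contributes the difference of its two feature vectors. Given the types, Lemma 1(a) shows that the filler contribution of $K$ mixed pairs has second moment at most $K+K^2k^{-1/4}\le2K$.

**Step 1.** At $\theta=0$, all $\ell_i$ vanish. With probability $1-o(1)$, there are $(1+o(1))L^3$ mixed pairs on A and none on B. The new parameter has
$$h=\big((1+o(1))L^{5/4},\,0,\,0\big),\qquad\lambda=O_P(L^{-1/4}).$$
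Condition on this outcome and on $\lambda\le1/2$. By Lemma 1(b), types A0 and B0 now have probability at most $v^6$, and $p_{\rm B}=\Theta(v)$.

**Step 2.** With probability $1-o(1)$, the second batch contains no response of type A0 or B0 and has $\Theta(L^3)$ mixed pairs. Each consists of types B2 and B1. The reward part therefore adds $\Theta(L^{5/4})e_2$ to $h$ and changes $\lambda$ by $O_P(L^{-1/4})$.

For the remaining part, we have $\mathbb E\ell_i^2\lesssim L^4$ and $\mathbb E\|f_{\tau_i}-\bar f_i\|^2\lesssim v$. By Cauchy–Schwarz, its expected effect on $h$ is
$$O(\zeta\beta mL^2\sqrt v)=O(L^{1/4}).$$
Given the prompts, the vectors $\ell_i(R_iz_i-\bar n_i)$ are independent. They have second moments $O(L^4)$ and, by Lemma 1(a), means of squared norm $O(L^4k^{-1/4})$. Their sum has second moment $O(mL^4)$. So this part changes $\lambda$ by $O_P(\zeta\beta\sqrt m\,L^2)=o_P(1)$.

With probability $1-o(1)$, we end with $h_1,h_2\ge10L$, $|h_3|\le L$ and $\lambda\le1$. All three ratios in Lemma 1(b) then exceed $v^{-6}$, so the expected reward is at least $1-v$. Both iterates have norm $O(\sqrt k)$ and lie in $\Theta$. ∎

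## D Proof of Theorem 3

We track the log-odds $s(\theta)=\ln\frac{p_\theta}{1-p_\theta}$. We bound its increase in one step, control the accumulated error, and then show that enough signal arrives. We may assume that the base pass rate is below $0.9$. For the paired baseline, read $b=0$ in all bounds.

Let $S_*=vT/100$, so that $\eta=4L/(\gamma^2S_*)$. For large $C$, the choice of $T$ gives
$$\Lambda\eta m\le\tfrac12,\qquad\eta\sqrt\Lambda\le1,\qquad\Lambda\eta^2T(v+b^2)=O(1/C). \tag{6}$$

**Step 1: one update.** Let $\mu_0$ and $\mu_1$ be the means of $\phi$ under $\pi_\theta$ given reward $0$ and $1$. Then $\nabla s=D:=\mu_1-\mu_0$. Since $\langle w,D\rangle=1$, we have $\gamma\le\|D\|\le2$. The Hessian of $s$ is the difference of the two conditional covariances, so it is at least $-\Lambda I$.

Let $a_i^\circ=a_i+\beta\ell_i$, which depends only on the batch's rewards. Define
$$S=\sum_ia_i^\circ(r_i-p_\theta),\qquad\xi=\sum_ia_i^\circ(\phi_i-\mu_{r_i}),\qquad Q=\sum_i(a_i^\circ)^2.$$
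Then $G$ differs from $SD+\xi$ by at most $2\beta\sum_i|\ell_i|$ in norm. We use three facts.

- $S$ is a sum of at most $m$ independent variables in $[0,1]$, and $\mathbb ES=mp_\theta(1-p_\theta)$. For the paired baseline, $S$ counts the mixed pairs.
- If $p_\theta\le0.9$, then $Q\le10S+b^2m$. For a frozen baseline this follows from $(1-b)^2\le10(1-b)(1-p_\theta)$. For the paired baseline, $Q=2S$.
- Given the rewards, $\mathbb E\xi=0$, $\mathbb E\|\xi\|^2\le Q$ and $\mathbb E\langle D,\xi\rangle^2\le4\Lambda Q$.

Taylor's theorem gives
$$s(\theta+\eta(SD+\xi))-s(\theta)\ge\eta S\|D\|^2(1-\Lambda\eta S)+\eta\langle D,\xi\rangle-\Lambda\eta^2\|\xi\|^2.$$
Because $s$ is $2$-Lipschitz, (6) shows that the increase $I_j$ of $s$ in step $j$ satisfies
$$I_j\ge\frac{2LS_j}{S_*}-E_j,\qquad E_j=-\eta\langle D_j,\xi_j\rangle+\Lambda\eta^2\|\xi_j\|^2+4\eta\beta\sum_i|\ell_i|. \tag{7}$$

**Step 2: accumulated error.** Run $J=\lceil T/m\rceil$ steps, which use at most $2T$ rollouts. Call step $j\le J$ *active* if $\theta_1,\dots,\theta_j$ all have pass rate below $0.9$ and $\sum_{i<j}S_i<S_*$. Set $\omega_j=\min\{1,S_*/S_j\}$, which is known once the rewards of batch $j$ are revealed. Summing over active steps,
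$$\sum_j\omega_jQ_j\le20S_*+2b^2T\le2T(v+b^2).$$
By (6), the martingale $\sum_j\omega_j\eta\langle D_j,\xi_j\rangle$ has second moment $O(1/C)$, and $\sum_j\omega_j\Lambda\eta^2\|\xi_j\|^2$ has mean $O(1/C)$. By Doob's and Markov's inequalities, both stay within $1/3$ of zero with probability at least $0.98$.

For the last term of $E_j$, condition on the reward in the chain rule for KL. The covariance bound gives
$$\mathsf{KL}(\pi_\theta\|\pi_{\rm ref})\le L+\Lambda\|\theta\|^2/2.$$
Also $\mathbb E|\ell|\le\mathsf{KL}(\pi_\theta\|\pi_{\rm ref})+2$, since $\mathbb Ee^{-\ell}=1$. Let $F$ be the sum of all $|\ell_i|$ over active steps with $\|\theta_j\|\le8\eta T$. By (6), $\mathbb EF\lesssim T^3$. Hence $\beta F\le\sqrt\Lambda/12$ with probability at least $0.98$.

On that event, induction shows that every active step has all $|a_i|\le2$ and ends at a point of norm at most $8\eta T\le8T/\sqrt\Lambda$. So these iterates lie in $\Theta$, and $F$ includes every active step. Moreover $4\eta\beta F\le1/3$.

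With probability at least $0.96$, therefore, all partial sums of $\omega_jE_j$ over active steps lie in $[-1,1]$.

**Step 3: progress.** Work on the event of Step 2. If $\omega_j<1$, then (7) gives $\omega_jI_j\ge2L-2>0$. So $I_j\ge\omega_jI_j$ at every active step. Summing (7) with weights $\omega_j$ gives, for active $j$,
$$s(\theta_{j+1})\ge s(0)-1+\frac{2L}{S_*}\sum_{i\le j}\min\{S_i,S_*\}.$$
In particular, the pass rate stays at least $v/e$. If $\sum_{i\le j}S_i$ reaches $S_*$, then $s(\theta_{j+1})\ge L-1\ge\ln9$, and the pass rate is at least $0.9$.

The only remaining way to fail is that all $J$ steps have pass rate in $[v/e,0.9]$ and $\sum_{j\le J}S_j<S_*$. For a pass rate in that range, the first fact of Step 1 gives
$$\mathbb E[e^{-S_j}\mid\text{past}]\le e^{-(1-1/e)\,m\,p_{\theta_j}(1-p_{\theta_j})}\le e^{-mv/50}.$$
This failure therefore has probability at most $e^{S_*-vT/50}=e^{-vT/100}\le0.05$. The total failure probability is below $0.1$. ∎
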